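\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\mise}{\mathrm{MISE}}
\newcommand{\Ball}{B_{\mathrm{all}}}
\newcommand{\Bprop}{B_{\mathrm{proper}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[The price of normalisation]{Exact asymptotics of non-negative weight function density estimators and the price of normalisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which mean integrated squared errors can be attained, at the scale $n^{-4/(d+4)}$, by density estimators that average a non-negative, non-random weight function over the sample. The support is any open subset of $\R^d$. The density ranges over a compact class of positive $C^2$ densities with summable tails whose span contains $d+2$ test functions. Shifted balloon estimators with Epanechnikov kernel, supplemented by small correction terms, form an asymptotically complete class. Shifted sample-smoothing estimators play the same role among normalised weight functions. A dual formula gives both minimax constants. We then show that normalisation has a price. On the half-line, every normalised estimator with rate $n^{-4/5}$ at two exponential densities is beaten to first order by an unrestricted one, uniformly over densities with fixed bounds on $f$, $1/f$ and $f''$ near the origin. For linear densities on a cube, normalisation slows the rate from $O(n^{-1}\log^d n)$ to $n^{-4/(d+4)}$. In the limit of small slopes we obtain the best constant in closed form. It is the same on every bounded open set of unit volume.
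\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent samples from a density $f$ on a known open set $D\subset\R^d$. A weight function estimator \cite{Whittle,TS} of $f$ is
\begin{equation}
\hat f(x)=\frac1n\sum_{i=1}^n W(X_i,x),\label{eq:estimator}
\end{equation}
where the measurable function $W\ge0$ on $D\times D$ may depend on $n$ but not on the data. A kernel density estimator (KDE) with a non-negative kernel and a prescribed bandwidth function has this form, whether or not the kernel is symmetric. We call $W$ \emph{proper} if $\int_D W(y,x)\,dx=1$ for almost every $y$, so that $\hat f$ is a density. Three lines of work lead to the questions studied here.

\emph{Shifted KDEs:} The bandwidth of a balloon estimator varies with the evaluation point, and that of a sample-smoothing estimator varies with the sample \cite{TS}. Building on \cite{SE,JMH}, Hoffmann and Jones \cite{HJ} equipped both with a shift. They recovered the asymptotics of gamma \cite{Chen}, log-normal and Birnbaum--Saunders \cite{JK}, and inverse Gaussian and reciprocal inverse Gaussian \cite{Scaillet} estimators as special cases. This unifies the kernels that had been proposed. It leaves open whether some other weight function could do better than all of them.

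\emph{Normalisation:} Most asymmetric KDEs are improper. Exchanging the two arguments of the kernel makes them proper, as Jeon and Kim did for the gamma kernel \cite{JeonKim}. Hoffmann and Jones ask which of the many estimators should be used, and they favour the proper ones. We are not aware of earlier work that determines the cost of this restriction.

\emph{Optimality:} The Epanechnikov kernel is the best non-negative convolution kernel \cite{HL,Epa}; see \cite{SY,Cline} for minimaxity at a point and for admissibility among kernel estimators. For asymmetric kernels, optimality has been studied one family at a time and at the level of rates \cite{BK11,Ouimet}. Pointwise minimax rates on irregular domains have been obtained with local polynomials, whose weights are signed \cite{BK26}. These results do not give the best constant over all estimators of the form~\eqref{eq:estimator}, with or without normalisation.

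We solve both optimisation problems for compact classes of smooth positive densities that satisfy a spanning condition. The assumptions are given in Section~\ref{sec:prelim}. Sections~\ref{sec:balloon} and~\ref{sec:smoothing} contain a converse to the treatment in \cite{HJ}. Once small correction terms are allowed, shifted balloon estimators match every weight function estimator, and shifted sample-smoothing estimators match every proper one. In Section~\ref{sec:application} we show that normalisation causes a first-order loss on the half-line, and we compute the loss for linear densities of small slope on bounded sets. Section~\ref{sec:discussion} returns to the choice of estimator.

Several classical ideas enter the proofs. The use of test functions goes back to Korovkin \cite{Korovkin}, and Berens and Lorentz \cite{BL} showed that fewer of them suffice for contractions of $L^1$. Our bias operators have the form found by Courr\`ege \cite{Courrege}. The truncated parabola in our lower bound also governs quadratically regularised optimal transport \cite{GGM}. The closed-form constant rests on the extremal property of Student densities in moment--entropy inequalities \cite{LYZ}.

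\section{Preliminaries\label{sec:prelim}}

Integrals in $x$ and $y$ are over $D$ unless indicated. We write $A:B=\tr(AB)$ for symmetric matrices, $\nabla^2:A=\sum_{i,k}\partial_i\partial_kA_{ik}$, and
\[
h=n^{-1/(d+4)},\qquad Wf(x)=\int W(y,x)f(y)\,dy .
\]
The mean squared error of the estimator in Eq.~\eqref{eq:estimator} is
\begin{equation}
\mse(x)=\bigl(Wf(x)-f(x)\bigr)^2+\frac1n\int W^2(y,x)f(y)\,dy-\frac{(Wf(x))^2}{n},\label{eq:mse}
\end{equation}
or $+\infty$ if the integral diverges. Its integral over $D$ is denoted by $\mise(W,f)$. We discard the last term of Eq.~\eqref{eq:mse} in upper bounds, and use $(Wf)^2\le2(Wf-f)^2+2f^2$ in lower bounds.

Tile $\R^d$ by unit cubes $Q$, and for $f\in C^2(\R^d)$ let $\|f\|_Q=\sup_Q(|f|+|\nabla f|+|\nabla^2f|)$.

\begin{defn}
A \emph{regular class} $\F$ is a non-empty compact set in the space of $C^2(\R^d)$ functions with finite norm $\sum_Q\|f\|_Q$, such that every $f\in\F$ restricts to a strictly positive probability density on $D$.
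\end{defn}

Only the restrictions to $D$ are estimated, so the densities need not vanish at the boundary. We will use one of two conditions on the linear span of these restrictions.
\begin{itemize}
\item[(Q)] For some $f_0\in\F$, the span contains $x_1f_0,\ldots,x_df_0$ and $|x|^2f_0$.
\item[(L)] The set $D$ is bounded and, for some $f_0\in\F$, the span contains $x_1f_0,\ldots,x_df_0$.
\end{itemize}
On the half-line, for example, (Q) holds if $\F$ contains the gamma densities with shapes $1$, $2$, $3$ and a common scale.

\begin{defn}
A continuous function $r$ on $\F$ is \emph{attainable} if there are weight functions $W_n$ with
\[
\limsup_{n\to\infty}\ \sup_{f\in\F}\Bigl[n^{4/(d+4)}\mise(W_n,f)-r(f)\Bigr]\le0 .
\]
It is \emph{properly attainable} if the $W_n$ can be chosen proper.
\end{defn}

The Epanechnikov kernel with identity covariance is
\[
K(z)=\frac\kappa4\bigl(d+4-|z|^2\bigr)_+,\qquad \kappa=\int_{\R^d}K^2=\frac{2(d+2)}{\omega_d(d+4)^{1+d/2}},
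\]
where $\omega_d$ is the volume of the unit ball. Its version with covariance $\Sigma$ is $K_\Sigma(z)=(\det\Sigma)^{-1/2}K(\Sigma^{-1/2}z)$.

Our lower bounds are expressed through a dual problem. A prior is a Borel probability measure $\pi$ on $\F$, and $\bar f=\int f\,\pi(df)$ is its mean. For $p\in L^2(\F\times D,\pi\otimes dx)$ put
\[
G(x,y)=\int p(f,x)f(y)\,\pi(df),\qquad\psi(x)=G(x,x).
\]
For almost every $x$ the function $G(x,\cdot)$ is $C^2$. Let $G_1(x)$ and $G_2(x)$ be its gradient and Hessian at $y=x$.

\begin{defn}\label{def:certificate}
The function $p$ is a \emph{certificate} if
\begin{itemize}
\item[(a)] $G(x,y)\ge\psi(y)$ for almost all $(x,y)\in D\times D$;
\item[(b)] the distributional gradient of $\psi$ on $D$ is $G_1$;
\item[(c)] the distribution $M=G_2-\nabla^2\psi$ is a Radon measure on $D$ with positive semi-definite values.
\end{itemize}
If $H$ is the density of the absolutely continuous part of $M$, the \emph{value} of $p$ is
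\begin{equation}
(d+2)\int\Bigl(\frac{\kappa^2}{4}\,\bar f^{\,2}\det H\Bigr)^{1/(d+2)}dx-\|p\|^2 .\label{eq:value}
\end{equation}
Let $\Bprop(\pi)$ be the supremum of the values of all certificates, and let $\Ball(\pi)$ be the supremum over those with $\psi=0$ almost everywhere.
\end{defn}

The variable $p$ is dual to the bias, and $\psi$ is the Lagrange multiplier of the normalisation constraint.

\section{Shifted balloon estimators\label{sec:balloon}}

We first describe the estimators that will turn out to be sufficient.

\begin{defn}
A \emph{design} consists of a cutoff $\chi:D\to[0,1]$, a shift $\delta:D\to\R^d$, a reweighting $c:D\to\R$, a long-range weight $J:D\times D\to[0,\infty)$, and a field $\Sigma$ of positive definite matrices. The functions $\chi$, $\delta$, $c$, $J$ and $\Sigma-I$ are smooth and compactly supported. The \emph{shifted balloon estimator} of the design has weight function
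\begin{equation}
\chi(x)\Bigl[\bigl(1+h^2c(x)\bigr)K_{h^2\Sigma(x)}\bigl(y-x-h^2\delta(x)\bigr)+h^2J(y,x)\Bigr]+U(y,x).\label{eq:balloon}
\end{equation}
\end{defn}

The boundary term $U$ is an average of histograms, constructed in Appendix~\ref{app:proofs}. It is non-negative and symmetric, satisfies $\int U(y,x)\,dx=1-\chi(y)$, and vanishes where $\chi=1$. The weight function is non-negative for large $n$. In one dimension, with $\chi=1$ and $c=J=0$, Eq.~\eqref{eq:balloon} is the second-order shifted balloon estimator of \cite{HJ}.

The contribution of $U$ to the error becomes negligible as the set $\{\chi=1\}$ grows to $D$. The remaining terms contribute $n^{-4/(d+4)}$ times
\begin{multline}
R(f)=\int\chi^2\Bigl[\frac12\Sigma:\nabla^2f+\delta\cdot\nabla f+cf+\int J(y,x)f(y)\,dy\Bigr]^2dx\\
+\kappa\int\frac{\chi^2f}{\sqrt{\det\Sigma}}\,dx .\label{eq:balloon-risk}
\end{multline}

\begin{thm}\label{thm:balloon}
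Let $D\subset\R^d$ be open and let $\F$ be a regular class satisfying \textup{(Q)}. For a continuous function $r$ on $\F$ the following are equivalent.
\begin{itemize}
\item[(i)] $r$ is attainable.
\item[(ii)] For every $\varepsilon>0$ and every compact $E\subset D$, some design with $\chi=1$ on $E$ has $R\le r+\varepsilon$ on $\F$, where $R$ is given by Eq.~\eqref{eq:balloon-risk}.
\item[(iii)] $\int r\,d\pi\ge\Ball(\pi)$ for every prior $\pi$.
\end{itemize}
In that case $r$ is attained by shifted balloon estimators whose design varies with $n$. Moreover,
\[
\lim_{n\to\infty}n^{4/(d+4)}\inf_W\sup_{f\in\F}\mise(W,f)=\sup_\pi\Ball(\pi)<\infty .
\]
\end{thm}

The proof is in Appendix~\ref{app:proofs}. The competing weight functions are not assumed to be smooth or local, or to have a limiting shape. Whatever one of them attains, a shifted balloon estimator attains at all densities of the class simultaneously.

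\section{Shifted sample-smoothing estimators\label{sec:smoothing}}

To obtain a proper estimator, we attach the design to the sample. The reweighting must then compensate for the long-range mass $j(y)=\int J(y,x)\,dx$.

\begin{defn}
The \emph{shifted sample-smoothing estimator} of a design has weight function
\begin{equation}
\chi(y)\Bigl[\bigl(1-h^2j(y)\bigr)K_{h^2\Sigma(y)}\bigl(x-y-h^2\delta(y)\bigr)+h^2J(y,x)\Bigr]+U(y,x).\label{eq:smoothing}
\end{equation}
\end{defn}

It is non-negative and proper for large $n$. The counterpart of Eq.~\eqref{eq:balloon-risk} is
\begin{multline}
R(f)=\int\Bigl[\frac12\nabla^2:(\chi f\Sigma)-\dv(\chi f\delta)-j\chi f+\int J(y,x)\chi(y)f(y)\,dy\Bigr]^2dx\\
+\kappa\int\frac{\chi^2f}{\sqrt{\det\Sigma}}\,dx .\label{eq:smoothing-risk}
\end{multline}

\begin{thm}\label{thm:smoothing}
Let $D\subset\R^d$ be open and let $\F$ be a regular class satisfying \textup{(Q)} or \textup{(L)}. For a continuous function $r$ on $\F$ the following are equivalent.
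\begin{itemize}
\item[(i)] $r$ is properly attainable.
\item[(ii)] For every $\varepsilon>0$ and every compact $E\subset D$, some design with $\chi=1$ on $E$ has $R\le r+\varepsilon$ on $\F$, where $R$ is given by Eq.~\eqref{eq:smoothing-risk}.
\item[(iii)] $\int r\,d\pi\ge\Bprop(\pi)$ for every prior $\pi$.
\end{itemize}
In that case $r$ is attained by shifted sample-smoothing estimators whose design varies with $n$. Moreover,
\[
\lim_{n\to\infty}n^{4/(d+4)}\inf_{W\text{ proper}}\ \sup_{f\in\F}\mise(W,f)=\sup_\pi\Bprop(\pi)<\infty .
\]
\end{thm}

The two theorems are proved together. The cutoff stands outside the derivatives in Eq.~\eqref{eq:balloon-risk} and inside them in Eq.~\eqref{eq:smoothing-risk}. A balloon estimator can therefore keep its bandwidth until it is very close to the boundary. A proper estimator has to reduce its smoothing on the way there, and it pays in bias for doing so quickly. By Theorem~\ref{thm:smoothing}, no other proper weight function escapes this cost.

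\section{Application\label{sec:application}}

\subsection{Density estimation on the half-line}

Let $D=(0,\infty)$. For $b\ge1$, let $\mathcal G_b$ be the set of densities on $D$ that are $C^2$ on $[0,1]$ and satisfy $1/b\le f\le b$ and $|f''|\le b$ there.

\begin{thm}\label{thm:halfline}
Let $f_0$ and $f_1$ be densities on $(0,\infty)$ that are $C^1$ on $[0,1]$. Suppose that $f_0>0$ on $[0,\infty)$ and that $f_1/f_0$ is monotone with non-zero derivative at $0$. Let $W_n$ be proper weight functions whose MISE is $O(n^{-4/5})$ at $f_0$ and at $f_1$. Then there are $c_0,t_0>0$ such that, for $0<t<t_0$, $b\ge1$ and all sufficiently large $n$,
\begin{equation}
\int_0^t\mse(x)\,dx\ge\frac{c_0}{b}\,t^{3/4}n^{-4/5}\qquad\text{for all }f\in\mathcal G_b .\label{eq:layer}
\end{equation}
Consequently, for every $b$ there are $\eta>0$ and weight functions $W_n'$, not required to be proper, such that for all sufficiently large $n$
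\[
\mise(W_n',f)\le\mise(W_n,f)-\eta\,n^{-4/5}\qquad\text{for all }f\in\mathcal G_b .
\]
\end{thm}

See Appendix~\ref{app:application} for the proofs of this section. Any two distinct exponential densities can serve as $f_0$ and $f_1$, and Theorem~\ref{thm:smoothing} shows that proper estimators with the stated rate at both exist. Eq.~\eqref{eq:layer} says that their error per unit length, on the scale $n^{-4/5}$, is unbounded near the origin.

The leading bias terms also suggest an explicit improvement. Without cutoff and long-range weight, a shifted sample-smoothing estimator has leading bias $h^2w'$, where $w=(\Sigma f)'/2-\delta f$. The expression $h^2(w'-w/(2x))$ is the leading bias of a balloon estimator with the same bandwidth and a different shift and reweighting. If $w(0)=0$ and $w'\in L^2$, the identity behind Hardy's inequality gives
\[
\int\Bigl(w'-\frac{w}{2x}\Bigr)^2dx=\int w'^2\,dx-\frac14\int\frac{w^2}{x^2}\,dx .
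\]

\subsection{The exact cost of a slope}

The classical asymptotic error of a KDE depends on the curvature of $f$ and not on its slope. For proper estimators on bounded sets this is impossible. Let $D$ be bounded and open, with unit volume and centroid at the origin, and let
\[
\F_s=\{f_\theta(x)=1+\theta\cdot x:\ |\theta|\le s\},\qquad 0<s<1/\sup\nolimits_D|x| .
\]
After multiplication by a smooth cutoff equal to one near $\bar D$, this is a regular class satisfying (L). Define the Student density
\[
\nu(z)=Z^{-1}\bigl(1+|z|^2\bigr)^{-(d+2)},\qquad Z=\frac{\pi^{d/2}\,\Gamma(2+d/2)}{(d+1)!}.
\]

\begin{thm}\label{thm:slope}
For $D$ and $s$ as above, the limit
\[
P_D(s)=\lim_{n\to\infty}n^{4/(d+4)}\inf_{W\text{ proper}}\ \sup_{f\in\F_s}\mise(W,f)
\]
exists and is positive and finite. As $s\to0$,
\[
P_D(s)=C_d\,s^{2d/(d+4)}\bigl(1+O(s)\bigr),\qquad
C_d=\frac{d(d+4)}{d+2}\Bigl[\frac{\kappa^2Z}{4}\Bigl(\frac{d+1}{d}\Bigr)^{d+2}\Bigr]^{2/(d+4)},
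\]
where only the $O(s)$ term depends on $D$. Without the restriction to proper weight functions the limit is zero, and if $D$ is a cube the minimax MISE is then $O(n^{-1}\log^dn)$.
\end{thm}

Normalisation thus imposes the nonparametric rate on a family with only $d$ parameters. The constant $C_d$ does not depend on the shape of $D$, which need not be convex or connected. The reason is that the extremal certificate is built from the optimal transport map $T$ that carries the uniform distribution on $D$ to $\nu$, and such a map exists for every $D$.

On an interval,
\[
C_1=\frac53\Bigl(\frac{27\pi}{500}\Bigr)^{2/5}\approx0.820 .
\]
The classical Epanechnikov constant is $\frac54\kappa^{4/5}\|f''\|_2^{2/5}$. A small slope $s$ therefore costs a proper estimator as much as a curvature $\|f''\|_2=8\pi s/(3\sqrt3)\approx4.84\,s$ costs a standard one. The constant $C_1$ is reached by approximating $\Sigma\propto(1+T^2)^{-2}$ and $\delta=\Sigma'/2$ by designs. At distance $x$ from an endpoint this bandwidth is of order $x^{2/5}$, whereas that of the gamma kernel is of order $x^{1/2}$.

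\section{Discussion\label{sec:discussion}}

We have characterised the first-order errors available to non-negative weight function estimators on regular classes that satisfy a spanning condition. The two families of \cite{HJ}, with the corrections in Eqs.~\eqref{eq:balloon} and~\eqref{eq:smoothing}, are complete for the unrestricted and the proper problem respectively. Their minimax constants come from one dual formula and differ only through the multiplier $\psi$.

Should proper estimators be preferred? If the criterion is the MISE and the density is positive at a boundary, Theorems~\ref{thm:halfline} and~\ref{thm:slope} argue against normalising each kernel. It is better to normalise the finished estimate. On a bounded set the square-integrable densities form a closed convex subset of $L^2$, so projection onto them never increases the error; see \cite{GHU} for corrections of this kind. The result is no longer of the form~\eqref{eq:estimator}, which is why it avoids our lower bounds.

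Our results do not cover signed or data-dependent weights. The optimal designs depend on the class and are in general obtained by duality, not by a formula. It would be useful to know when the long-range weight can be dropped, and for which classes the two minimax constants coincide.

\appendix

\section{Proofs\label{app:proofs}}

Constants denoted by $C$ do not depend on $n$.

\begin{lem}\label{lem:hilbert}
Let $\ell$ be an affine map from a non-empty convex set $\mathcal A$ to a Hilbert space, let $v:\mathcal A\to[0,\infty)$ be convex, and let $m=\inf_{\mathcal A}(\|\ell\|^2+v)$. There is a vector $p$ such that
\[
m\le2\langle p,\ell(a)\rangle-\|p\|^2+v(a)\qquad\text{for all }a\in\mathcal A .
\]
\end{lem}

\begin{proof}
Along a minimising sequence $a_k$, the vectors $\ell(a_k)$ are Cauchy by the parallelogram law. Let $p$ be their limit, so that $v(a_k)\to m-\|p\|^2$. Evaluating at $(1-t)a_k+ta$ gives
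\[
m\le\|p+t(\ell(a)-p)\|^2+(1-t)(m-\|p\|^2)+tv(a).
\]
Subtract $m$, divide by $t$ and let $t\downarrow0$.
\end{proof}

The next lemma is the optimality of the Epanechnikov kernel in primal and dual form.

\begin{lem}\label{lem:epa}
Let $H$ be positive semi-definite, $w>0$, $t=(\kappa^2w^2\det H/4)^{1/(d+2)}$ and $\tau=(d+4)t/2$. Then
\[
\inf_{\Sigma>0}\Bigl[\Sigma:H+\frac{\kappa w}{\sqrt{\det\Sigma}}\Bigr]=(d+2)t=2\tau-\frac1w\int_{\R^d}\Bigl(\tau-\frac12z^THz\Bigr)_+^2dz .
\]
\end{lem}

\begin{proof}
Let $H$ be invertible and $u=(\det\Sigma H)^{1/d}$. The bracket is at least $du+2t^{1+d/2}u^{-d/2}\ge(d+2)t$, with equality for $\Sigma=tH^{-1}$. For this $\Sigma$ we have $(\tau-z^THz/2)_+=wK_\Sigma(z)$ and $w\int K_\Sigma^2=2t$, which gives the second identity. If $H$ is singular, then $t=\tau=0$, and comparison with $H+\varepsilon I$ shows that the infimum is zero.
\end{proof}

We now construct the boundary term. Averages of shifted histograms are due to Scott \cite{Scott}. Binning by the sum of a point and a dual vector is in the spirit of \cite{Minty,Dudley}.

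\begin{lem}\label{lem:boundary}
Let $Q$ be a unit cube, $w:Q\to[0,1]$ measurable, $m=\int_Qw$ and $0<t\le1$. There is a symmetric $U\ge0$ on $Q\times Q$, vanishing where $w$ does, such that $\int_QU(y,x)\,dy=w(x)$ almost everywhere and
\[
\int_Q\Bigl|\int_QU(y,x)\bigl(y-x,\,|y-x|^2\bigr)\,dy\Bigr|^2dx\le Cmt^4,\qquad\iint_{Q\times Q}U^2\le Ct^{-d}.
\]
Here $C$ depends only on $d$.
\end{lem}

\begin{proof}
Assume $m>0$ and let $\mu(dx)=w(x)\,dx/m$. A finite partition of $Q$ into measurable bins $B$ has the kernel $\Pi(y,x)=\sum_B1_B(x)1_B(y)/\mu(B)$, where null bins are omitted. On the convex hull of these kernels define
\[
\ell(\Pi)(x)=t^{-2}\int\Pi(y,x)\bigl(y-x,\,|y-x|^2\bigr)\,\mu(dy),\qquad v(\Pi)=t^d\iint\Pi^2\,d\mu\,d\mu .
\]
We regard $\ell(\Pi)$ as an element of $L^2(\mu;\R^{d+1})$ and note that $|\ell(\Pi)|\le2d\,t^{-2}$. It suffices to show that $\inf(\|\ell\|^2+v)\le C$, because then $U=w(x)w(y)\Pi/m$ has the stated properties for a near-minimiser $\Pi$.

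Let $p=(p',p'')$, with values in $\R^d\times\R$, be given by Lemma~\ref{lem:hilbert}. Put $S_0=\{|p|\le1\}$, $S_k=\{2^{k-1}<|p|\le2^k\}$ for $k\ge1$, and $t_k=2^{k/4}t$. If $t_k\le1$, divide $S_k$ into bins according to the cell of a grid of side $t_k$ that contains the shifted point
\[
\zeta(x)=x-\xi(x)/4,\qquad\xi=2^{-k}p' .
\]
Since $|\xi|\le1$ on $S_k$, there are at most $(4/t_k)^d$ bins. If $X$ and $Y$ are independent with law $\mu$ conditioned on one of them, symmetry gives
\begin{align*}
\mathbb E\bigl[\xi(X)\cdot(Y-X)+|Y-X|^2\bigr]
&=\mathbb E\bigl[|Y-X|^2-\tfrac12(\xi(Y)-\xi(X))\cdot(Y-X)\bigr]\\
&\le\mathbb E|\zeta(Y)-\zeta(X)|^2\le d\,t_k^2 .
\end{align*}
As $p''\le2^k$ on $S_k$, it follows that $\int_{S_k}p\cdot\ell\,d\mu\le d\,2^{3k/2}\mu(S_k)$. Merge all $S_k$ with $t_k>1$ into one further bin. On such an $S_k$ we have $t^{-2}<2^{k/2}$ and hence $p\cdot\ell\le2d\,2^{3k/2}$.

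For this partition $\iint\Pi^2\,d\mu\,d\mu$ is the number of non-null bins, which is at most $Ct^{-d}$. Therefore
\[
2\langle p,\ell\rangle-\|p\|^2+v\le\int\bigl[4d(1+2|p|)^{3/2}-|p|^2\bigr]d\mu+C .
\]
The integrand is bounded above by a constant depending only on $d$.
\end{proof}

Given a cutoff $\chi$, apply Lemma~\ref{lem:boundary} on each cube of the tiling with $w=(1-\chi)1_D$ and $t=\min(1,hm^{-1/(d+4)})$. The sum of the resulting functions is the term $U$ in Eqs.~\eqref{eq:balloon} and~\eqref{eq:smoothing}.

\begin{lem}\label{lem:upper}
Let $\F$ be a regular class. There are finite numbers $\eta(E)$, tending to zero along any increasing sequence of compact sets $E$ with union $D$, with the following property. For a fixed design with $\chi=1$ on $E$, either of its estimators $W_n$ and the corresponding $R$ satisfy
\[
h^{-4}\mise(W_n,f)\le\bigl(\sqrt{R(f)}+\eta(E)\bigr)^2+o(1)
\]
uniformly in $f\in\F$.
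\end{lem}

\begin{proof}
For fixed $f$, the expression
\[
N(W,w)^2=h^{-4}\|Wf-wf\|_2^2+h^d\iint W^2(y,x)f(y)\,dy\,dx
\]
defines a seminorm in the pair $(W,w)$. Write $W_n=V+U$. By Eq.~\eqref{eq:mse} and $nh^{d+4}=1$,
\[
h^{-4}\mise(W_n,f)\le N(W_n,1)^2\le\bigl(N(V,\chi)+N(U,1-\chi)\bigr)^2 .
\]
Taylor's theorem on each cube and Lemma~\ref{lem:boundary} give
\[
N(U,1-\chi)^2\le C\sum_Q\bigl(\|f\|_Q^2+\|f\|_Q\bigr)\,|(Q\cap D)\setminus E|^{d/(d+4)}+O(h^d).
\]
Let $\eta(E)^2$ be the supremum of the first term over $\F$. It tends to zero by dominated convergence and Dini's theorem.

It remains to show that $N(V,\chi)^2\to R(f)$ uniformly. For large $n$, $V$ is supported in a fixed compact subset of $D\times D$. Since $\int K_{h^2\Sigma}^2=\kappa h^{-d}(\det\Sigma)^{-1/2}$ and $J$ is bounded, the second part of $N(V,\chi)^2$ tends to $\kappa\int\chi^2f(\det\Sigma)^{-1/2}$. For the balloon estimator, the limit of the first part follows from Taylor's theorem, because the second derivatives of the members of $\F$ are equicontinuous on compact sets.

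For the sample-smoothing estimator we need a multivariate form of the expansion in \cite{JMH,HJ}. Let $g$ be $\chi f$ or $j\chi f$. For $z$ in the support of $K$ and small $|h|$, the map
\[
\Phi(y)=y+hu(y)+h^2\delta(y),\qquad u=\Sigma^{1/2}z,
\]
is a diffeomorphism of $\R^d$. It carries $g$ to $g_{h,z}=(g/\det\nabla\Phi)\circ\Phi^{-1}$, and
\[
\int K_{h^2\Sigma(y)}\bigl(x-y-h^2\delta(y)\bigr)g(y)\,dy=\int_{\R^d}K(z)g_{h,z}(x)\,dz .
\]
The second derivative of $g_{h,z}(x)$ in $h$ is a combination of $g$, $\nabla g$ and $\nabla^2g$ at $\Phi^{-1}(x)$ with smooth coefficients. So $g_{h,z}$ has a second-order expansion in $h$, uniformly in $x$, $z$ and $f$. Expanding $\int\phi\,g_{h,z}=\int(\phi\circ\Phi)g$ for smooth test functions $\phi$ identifies the coefficients:
\[
g_{h,z}=g-h\dv(gu)+h^2\Bigl[\frac12\nabla^2:(g\,uu^T)-\dv(g\delta)\Bigr]+o(h^2).
\]
Averaging over $z$ yields the bracket in Eq.~\eqref{eq:smoothing-risk}.
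\end{proof}

From now on we treat both theorems at once. In the \emph{unrestricted case} we assume (Q) and put $B=\Ball$. In the \emph{proper case} we assume (Q) or (L), put $B=\Bprop$, and require all weight functions to be proper.

\begin{lem}\label{lem:lower}
Suppose that $\sup_{\F}h^{-4}\mise(W_n,f)$ is bounded along a sequence $n\to\infty$. Along that sequence, for every prior $\pi$,
\[
\liminf h^{-4}\int\mise(W_n,f)\,\pi(df)\ge B(\pi).
\]
\end{lem}

\begin{proof}
Write $W=W_n$, fix a compact $E\subset D$, and put $\rho(x,y)=f_0(y)/f_0(x)$.

\emph{Localisation.} Every $g$ in the span of $\F$ has $\|Wg-g\|_2=O(h^2)$. We claim that
\begin{equation}
\int_E\Bigl|\int W\rho\,dy-1\Bigr|\,dx=O(h^2),\qquad\int_E\int W\rho\,|y-x|^2\,dy\,dx=O(h^2).\label{eq:local}
\end{equation}
The first bound is the case $g=f_0$. For the second, write $e[g]=Wg-g$ and expand the square:
\[
\int W(y,x)f_0(y)|y-x|^2\,dy=e\bigl[|y|^2f_0\bigr](x)-2x\cdot e[yf_0](x)+|x|^2e[f_0](x).
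\]
Under (Q), each term is $O(h^2)$ in $L^1(E)$. Under (L), integrate over all of $D$. The first term then integrates to zero because $W$ is proper, and the other two are $O(h^2)$ because $D$ is bounded. The left side is non-negative, so Eq.~\eqref{eq:local} follows.

\emph{Weak duality.} Let $p$ be a certificate, with $\psi=0$ in the unrestricted case, and put $\Gamma(x,y)=G(x,y)-\psi(y)\ge0$. By the Cauchy--Schwarz inequality, $\psi\in L^1(D)$ and $\iint W|G|<\infty$. In both cases $\iint W(y,x)\psi(y)\,dy\,dx=\int\psi$. Hence the scaled bias $\beta(f,x)=h^{-2}(Wf-f)(x)$ satisfies
\[
\langle p,\beta\rangle=h^{-2}\iint W\Gamma .
\]
Eq.~\eqref{eq:mse} and $\|\beta\|^2\ge2\langle p,\beta\rangle-\|p\|^2$ give
\[
h^{-4}\int\mise\,d\pi\ge-\|p\|^2+\int_E\int\bigl[2h^{-2}W\Gamma+h^d\bar f(y)W^2\bigr]dy\,dx-o(1),
\]
where we dropped the non-negative contribution of $x\notin E$. Let $\tau\ge0$ be a bounded measurable function on $E$, let $\varepsilon>0$, and set
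\[
\Theta(x,y)=\rho(x,y)\bigl(\tau(x)-\varepsilon h^{-2}|y-x|^2\bigr)-h^{-2}\Gamma(x,y).
\]
By Eq.~\eqref{eq:local}, the double integral is at least
\[
2\int_E\tau-C\varepsilon-o(1)+\int_E\int\bigl[h^d\bar f(y)W^2-2W\Theta\bigr]dy\,dx .
\]
Minimising the last integrand over $W\ge0$ and substituting $y=x+hz$, we obtain
\begin{multline}
h^{-4}\int\mise\,d\pi\ge-\|p\|^2-C\varepsilon-o(1)\\
+\int_E\Bigl[2\tau(x)-\int_{|z|\le z_0}\frac{\Theta(x,x+hz)_+^2}{\bar f(x+hz)}\,dz\Bigr]dx,\label{eq:weak}
\end{multline}
where $z_0^2=1+\sup\tau/\varepsilon$. For large $n$ all points $x+hz$ lie in a fixed compact subset of $D$, so the integrand is uniformly bounded.

\emph{Passage to the limit.} By (b) and (c), $\nabla\psi=G_1$ is locally of bounded variation. Such a function is differentiable in the $L^1$ sense at almost every point, with derivative equal to the density of the absolutely continuous part of its distributional derivative \cite[Section~6.1]{EG}. Thus, for almost every $x$, the gradient of $z\mapsto h^{-2}\Gamma(x,x+hz)$ tends to $H(x)z$ in $L^1(|z|\le z_0)$. By the Poincar\'e inequality there are constants $\gamma_h$ such that
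\[
h^{-2}\Gamma(x,x+hz)-\tfrac12z^TH(x)z-\gamma_h\to0\quad\text{in }L^1(|z|\le z_0).
\]
Averaging over small balls about $z=0$ and using $\Gamma\ge0$ shows that $\liminf\gamma_h\ge0$. Since $\rho(x,x+hz)\to1$, the upper limit of the inner integral in Eq.~\eqref{eq:weak} is at most
\[
\frac1{\bar f(x)}\int_{\R^d}\Bigl(\tau(x)-\frac12z^TH(x)z\Bigr)_+^2dz .
\]
Take for $\tau(x)$ the value in Lemma~\ref{lem:epa} with $H=H(x)$ and $w=\bar f(x)$ if that value is at most $k$, and zero otherwise. Apply Fatou's lemma in $x$, and then let $\varepsilon\to0$, $k\to\infty$ and $E\uparrow D$. The lower bound becomes the value~\eqref{eq:value} of $p$.
\end{proof}

To show that this bound is sharp, we embed the designs in a convex set. Let $\mathcal A_E$ consist of the triples $a=(\chi,A,L)$ of the following kind. The cutoff $\chi$ equals one on $E$. The smooth symmetric matrix field $A$ satisfies $\lambda^{-1}\chi I\le A\le\lambda\chi I$ for some $\lambda\ge1$. The operator $L$ is
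\begin{equation}
Lf(x)=\frac12\nabla^2:(fA)-\dv(f\sigma)+cf+\int J(y,x)f(y)\,dy,\label{eq:operator}
\end{equation}
with smooth, compactly supported $\sigma$, $c$ and $J\ge0$. In the proper case we require $c(y)=-\int J(y,x)\,dx$. Put
\[
R_a(f)=\|Lf\|_2^2+\kappa\int_{\{\chi>0\}}f\,\chi^{2+d/2}(\det A)^{-1/2}dx .
\]
The set $\mathcal A_E$ is convex, and so is the function $a\mapsto R_a(f)$. Indeed, $(\det A)^{1/d}$ is concave, the function $(s,t)\mapsto s^{1+d/4}t^{-d/4}$ is convex and decreasing in $t$, and the square of a non-negative convex function is convex.

In the unrestricted case, the operators~\eqref{eq:operator} are exactly those of the form $\frac12A:\nabla^2f+\tilde\sigma\cdot\nabla f+\tilde cf+\int Jf$ with smooth, compactly supported $\tilde\sigma$ and $\tilde c$. Hence in either case a design with $\chi=1$ on $E$ gives an element $a$ with $A=\chi\Sigma$ and $R_a=R$.

Conversely, given $a\in\mathcal A_E$, choose a cutoff $\chi'$ equal to one near the supports of all its coefficients, including both projections of the support of $J$. Let $a'$ come from the design with cutoff $\chi'$, $\Sigma=I$ and no other terms. For $0<t<1$, the cutoff of $(1-t)a+ta'$ is at least $t$ near those supports. Dividing the coefficients by it shows that $(1-t)a+ta'$ comes from a design. By convexity,
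\begin{equation}
\text{for each }\varepsilon>0\text{ some design with }\chi=1\text{ on }E\text{ has }R\le R_a+\varepsilon\text{ on }\F .\label{eq:design}
\end{equation}

\begin{lem}\label{lem:gap}
For every compact $E\subset D$ and every prior $\pi$, $\inf_{a\in\mathcal A_E}\int R_a\,d\pi\le B(\pi)$.
\end{lem}

\begin{proof}
Call the infimum $m$. Apply Lemma~\ref{lem:hilbert} with $\ell(a)(f,x)=Lf(x)$ and with $v(a)$ the second term of $\int R_a\,d\pi$. This gives $p\in L^2(\pi\otimes dx)$ such that
\begin{equation}
m+\|p\|^2\le2\int\bigl(LG(x,\cdot)\bigr)(x)\,dx+v(a)\qquad\text{for all }a\in\mathcal A_E .\label{eq:lagrange}
\end{equation}
We show that $p$ is a certificate by scaling up each coefficient in turn. The right side of Eq.~\eqref{eq:lagrange} must stay bounded below when we do so.

We may add any positive multiple of a weight $J$ together with $c(y)=-\int J(y,x)\,dx$. Hence $\iint J(y,x)(G(x,y)-\psi(y))\ge0$ for all $J$, which is (a). We may add any multiple of $\sigma$, so $\int(\sigma\cdot G_1+\psi\dv\sigma)=0$, which is (b). In the unrestricted case we may also add any multiple of $c$, so $\psi=0$. By (b), the field $A$ contributes
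\[
\int\bigl[A:G_2+2\dv A\cdot G_1+\psi\,\nabla^2:A\bigr]dx=\int\bigl[A:G_2-\psi\,\nabla^2:A\bigr]dx=\langle M,A\rangle
\]
to the first term on the right of Eq.~\eqref{eq:lagrange}. Let $A'\ge0$ be smooth and compactly supported, and choose $\chi=1$ on its support and on $E$. Adding a positive multiple of $A'$ to $A$ does not increase $v$, so $\langle M,A'\rangle\ge0$. A non-negative distribution is a Radon measure, and (c) follows.

Now fix $\chi$, let $S$ be its support, and take $A=\chi\Sigma$ with no other terms. Since $\chi\le1$, Eq.~\eqref{eq:lagrange} gives
\[
m+\|p\|^2\le\int_S\Sigma:dM+\kappa\int_S\bar f\,(\det\Sigma)^{-1/2}dx
\]
for every smooth positive definite $\Sigma$. This extends to Borel fields with values in the compact convex set $\{\lambda^{-1}I\le\Sigma\le\lambda I\}$. Indeed, such a field is a limit of smooth fields with values in the same set, almost everywhere on $S$ for the finite measure $dx+\tr M$.

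Take $\Sigma=\lambda^{-1}I$ on a Lebesgue null set carrying the singular part of $M$. Elsewhere take the minimiser of $\Sigma:H+\kappa\bar f(\det\Sigma)^{-1/2}$ over that convex set; it is unique and hence measurable. As $\lambda\to\infty$ the singular contribution vanishes. By dominated convergence and Lemma~\ref{lem:epa}, $m$ is at most the value of $p$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:balloon} and~\ref{thm:smoothing}]
Lemma~\ref{lem:lower} shows that (i) implies (iii).

Assume (iii), and fix $E$ and $\varepsilon$. In $C(\F)$ consider the convex set $\{u:u\ge R_a\text{ for some }a\in\mathcal A_E\}$ and the open convex set $\{u:u<r+\varepsilon\}$. If they were disjoint, the Hahn--Banach and Riesz theorems would give a prior with $\int R_a\,d\pi\ge\int r\,d\pi+\varepsilon$ for all $a$. This contradicts Lemma~\ref{lem:gap} and (iii). So $R_a<r+\varepsilon$ for some $a$, and (ii) follows from~\eqref{eq:design}.

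Assume (ii). Apply Lemma~\ref{lem:upper} to designs with $\varepsilon\to0$ and $E\uparrow D$, and pass from one design to the next sufficiently slowly as $n\to\infty$. The resulting estimators attain $r$. This implication uses neither (Q) nor (L).

Finally, Lemma~\ref{lem:upper} with $E=\emptyset$ and $\chi=0$ gives proper weight functions with $\sup_\F\mise=O(h^4)$. Lemma~\ref{lem:lower}, applied to nearly minimax weight functions, then shows that $\sup_\pi B(\pi)$ is finite and is at most the lower limit of the scaled minimax error. The constant function $r=\sup_\pi B(\pi)$ satisfies (iii), so it also bounds the upper limit.
\end{proof}

\section{Proofs for the applications\label{app:application}}

\begin{proof}[Proof of Theorem~\ref{thm:halfline}]
Here $h=n^{-1/5}$. The function $u=|f_1/f_0-f_1(0)/f_0(0)|$ is non-decreasing, and $uf_0$ is a linear combination of $f_0$ and $f_1$. Choose $t_0<1/2$ so that $u$ is bi-Lipschitz on $[0,2t_0]$. The positive constants $C,c_1,c_2,\ldots$ below do not depend on $t<t_0$ or on $b$. Let $\phi(v)=(u(2t)-v)_+^2$ and
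\[
\Gamma(x,y)=f_0(y)\bigl[\phi(u(y))-\phi(u(x))-\phi'(u(x))(u(y)-u(x))\bigr]\ge0 .
\]
Put $p_0=\phi(u)-u\phi'(u)$ and $p_1=\phi'(u)$. These functions vanish outside $(0,2t)$ and are $O(t)$. Because $W_n$ is proper,
\[
\iint W_n\Gamma=-\int p_0\,(W_nf_0-f_0)-\int p_1\,\bigl(W_n(uf_0)-uf_0\bigr)\le Ct^{3/2}h^2 .
\]
For $x<t$, the bracket in $\Gamma$ equals $(u(y)-u(x))^2$ when $y\le2t$ and is non-decreasing in $y$ beyond. Hence $\Gamma(x,y)\ge c_1f_0(y)\min(|y-x|,t)^2$.

Let $\lambda=kt^{1/4}h$, where $k$ is a constant. For large $n$ we have $\lambda<t$, and so
\[
\int_0^t\int_{|y-x|>\lambda}W_nf_0(y)\,dy\,dx\le\frac{Ct}{c_1k^2},\qquad\int_0^tW_nf_0\,dx=\int_0^tf_0\,dx+O(h^2)\ge c_2t .
\]
For a sufficiently large $k$, independent of $t$, the integral of $W_n$ over the strip $\{x<t,\ |y-x|\le\lambda\}$ is therefore at least $c_3t$. The strip has area at most $2\lambda t$. By the Cauchy--Schwarz inequality, the integral of $W_n^2$ over it is at least $c_4t^{3/4}/h$. For $f\in\mathcal G_b$, Eq.~\eqref{eq:mse} now gives
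\[
\int_0^t\mse(x)\,dx\ge\frac{c_4t^{3/4}}{b\,nh}-\frac{2b^2}{n},
\]
which proves Eq.~\eqref{eq:layer}.

Let $W_n'(\cdot,x)=W_n(\cdot,x)$ for $x\ge t$, and let $W_n'(\cdot,x)=0$ for $x\le1/n$. For $1/n<x<t$, let it be the uniform density on the interval with centre $x$ and half-width $\min(h,x)$. For these $x$ the bias is at most $bh^2/6$ and the variance at most $b/(2n\min(h,x))$. The error of $W_n'$ on $(0,t)$ is thus at most $(b^2+b)\,t\,n^{-4/5}+O(n^{-1}\log n)$, uniformly over $\mathcal G_b$. It remains to choose $t$ so small that $(b^2+b)t<c_0t^{3/4}/b$.
\end{proof}

We use two standard facts about a finite convex function $\varphi$ on an open convex set containing $D$. Here $\nabla^2\varphi$ denotes the density of the absolutely continuous part of its Hessian. First,
\begin{equation}
\int_Dg(\nabla\varphi)\det\nabla^2\varphi\,dx\le\int_{\R^d}g\qquad\text{for every Borel function }g\ge0 .\label{eq:area}
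\end{equation}
Second, $\varphi$ can be chosen so that $T=\nabla\varphi$ carries the uniform distribution on $D$ to $\nu$, and then $\nu(T)\det\nabla^2\varphi=1$ almost everywhere on $D$. See \cite{Brenier} and \cite[Section~4]{McCann}. The formula $\int_{\R^d}(1+|z|^2)^{-a}dz=\pi^{d/2}\Gamma(a-d/2)/\Gamma(a)$ gives
\[
\int_{\R^d}|z|^2\nu\,dz=\frac d{d+2},\qquad\int_{\R^d}\bigl(1+|z|^2\bigr)^{-(d+1)}dz=m_dZ,\qquad m_d=\frac{2(d+1)}{d+2}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:slope}]
By Theorem~\ref{thm:smoothing}, $P_D(s)$ exists and equals $\sup_\pi\Bprop(\pi)<\infty$. Differentiation in $\lambda$ shows that
\begin{equation}
\sup_{\lambda>0}\Bigl[2(d+1)\Bigl(\frac{\kappa^2Z\lambda^d}{4}\Bigr)^{1/(d+2)}-\frac{d^2\lambda^2}{(d+2)s^2}\Bigr]=C_d\,s^{2d/(d+4)} .\label{eq:scalar}
\end{equation}
Multiplying either term by $1+O(s)$ multiplies the supremum by $1+O(s)$.

\emph{Upper bound.} Let $p\ne0$ be a certificate for a prior $\pi$, regarded as a law of $\theta$. Then $G(x,y)=\alpha(x)+q(x)\cdot y$ on $D\times D$, where $\alpha=\int p\,d\pi$ and $q=\int\theta p\,d\pi$. Let $\psi^*(y)$ be the infimum of $\alpha_0+q_0\cdot y$ over all $(\alpha_0,q_0)$ in the essential range of $(\alpha,q)$. Condition (a) gives $\psi^*\ge\psi$ almost everywhere. The reverse inequality holds because $(\alpha(y),q(y))$ lies in the essential range for almost every $y$. So $\psi$ agrees almost everywhere with a concave function, which is then finite on the convex hull of $D$. Moreover $q=\nabla\psi$ and $H=-\nabla^2\psi$.

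Let $S=\int\theta\theta^T\,d\pi$, so that $\det S\le(s^2/d)^d$. We assume that $S$ is invertible; otherwise use $S+\varepsilon I$ and let $\varepsilon\to0$. By the Cauchy--Schwarz inequality, $\int q^TS^{-1}q\,dx\le\|p\|^2$. Define $\lambda>0$ and a matrix $N$ by
\[
\|p\|^2=\frac{d^2\lambda^2}{(d+2)s^2},\qquad N=\frac{s}{\lambda\sqrt d}\,S^{-1/2}.
\]
Then $\int(1+|Nq|^2)\,dx\le m_d$ and $1/\det N\le\lambda^d$. H\"older's inequality and Eq.~\eqref{eq:area} yield
\begin{align*}
\int(\det H)^{\frac1{d+2}}dx
&\le\Bigl(\int\frac{\det H\,dx}{(1+|Nq|^2)^{d+1}}\Bigr)^{\frac1{d+2}}\Bigl(\int(1+|Nq|^2)\,dx\Bigr)^{\frac{d+1}{d+2}}\\
&\le m_d\,(Z\lambda^d)^{\frac1{d+2}} .
\end{align*}
Since $\bar f=1+O(s)$, the value of $p$ is at most $1+O(s)$ times the supremum in Eq.~\eqref{eq:scalar}.

\emph{Lower bound.} Let $\pi$ be uniform on $\{|\theta|=s\}$, so that $\bar f=1$ and $S=s^2I/d$. Let $T=\nabla\varphi$ be the transport map. Then $T\in L^2(D)$. Convexity gives $-C\le\varphi\le C(1+|T|)$ almost everywhere on $D$, so $\varphi\in L^2(D)$ as well. Put
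\[
p(\theta,x)=\lambda\bigl(x\cdot T(x)-\varphi(x)\bigr)-\frac{\lambda d}{s^2}\,\theta\cdot T(x).
\]
Then $G(x,y)=-\lambda[\varphi(x)+T(x)\cdot(y-x)]$. Hence $p$ is a certificate with $\psi=-\lambda\varphi$ and $H=\lambda\nabla^2\varphi$. We have $\det H=\lambda^dZ(1+|T|^2)^{d+2}$, and therefore
\[
\int(\det H)^{\frac1{d+2}}dx=m_d\,(Z\lambda^d)^{\frac1{d+2}},\qquad\|p\|^2=\bigl(1+O(s^2)\bigr)\frac{d^2\lambda^2}{(d+2)s^2}.
\]
Optimising over $\lambda$ gives the matching bound. For any admissible $s$, the value of $p$ is positive when $\lambda$ is small, so $P_D(s)>0$.

\emph{Unrestricted weight functions.} A balloon design with $\Sigma=\lambda I$ on the support of $\chi$ and $\delta=c=J=0$ has $R\le\kappa\lambda^{-d/2}$ on $\F_s$. By Lemma~\ref{lem:upper}, letting $E\uparrow D$ and $\lambda\to\infty$ shows that the unrestricted limit is zero.

On $D=(-\frac12,\frac12)^d$ put $t_i=\frac12-|x_i|$. Let $W(\cdot,x)$ be the uniform density on the box with centre $x$ and half-widths $t_i$ if all $t_i>1/n$, and zero otherwise. In the first region the estimator is unbiased on $\F_s$ and has variance at most $C/(n\prod_it_i)$. The second region has volume $O(1/n)$. The MISE is therefore $O(n^{-1}\log^dn)$.
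\end{proof}

It remains to verify the bandwidth stated after Theorem~\ref{thm:slope}. On $D=(-\frac12,\frac12)$ we have $Z=3\pi/8$ and $T'=Z(1+T^2)^3$. Thus $\Sigma=\lambda(1+T^2)^{-2}$ satisfies $\Sigma'=-4\lambda ZT$. At distance $t$ from an endpoint, $|T|$ is of order $t^{-1/5}$ and $\Sigma$ is of order $t^{4/5}$. Let $\chi$ be an even cutoff that rises from zero to one between distances $t$ and $2t$, with $|\chi'|\le C/t$. Then $\int(\chi'\Sigma)^2=O(t^{3/5})$. For the element $a$ with $A=\chi\Sigma$ and $Lf=(Af')'/2$, we obtain as $t\to0$
\[
R_a(f_\theta)\to\frac{\theta^2}4\int\Sigma'^2\,dx+\kappa\int\Sigma^{-1/2}dx=\frac{3\pi^2\lambda^2\theta^2}{16}+\frac{4\kappa}{3\sqrt\lambda}.
\]
The maximum over $|\theta|\le s$, minimised over $\lambda$, is $C_1s^{2/5}$. By~\eqref{eq:design} and Theorem~\ref{thm:smoothing}, this constant is properly attainable.

\end{document}
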